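\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Uh}{\widehat{\mathcal{U}}_L}
\newcommand{\Xm}{\widetilde{\mathcal{X}}}
\newcommand{\Tra}{^{\mathsf T}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pn}[1]{[\![#1]\!]}
\DeclareMathOperator{\tr}{tr}
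\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{re}

\title{The Price of Stability in Polynomial-Time\\ Co-clustering of Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex co-clustering was designed to be accurate, Lipschitz in the data, and computable in polynomial time. We determine how far these three requirements are compatible. For tensors of any fixed order and every $L$ above a constant, we construct a polynomial-time estimator that is globally $L$-Lipschitz and whose risk decreases in $L$ along an explicit staircase. We then show that a checkerbox signal of the same size, up to logarithms, can be hidden from all low-degree polynomials by a perturbation $L$ times smaller than the signal. Under the low-degree hypothesis for this testing problem, the staircase is optimal. In particular, when there are many clusters, any two of minimax accuracy, bounded Lipschitz constant and polynomial time can be achieved, but not all three. For an $n\times n$ matrix with $k=n^\kappa$ row and column clusters, $3/4<\kappa<1$, the minimax rate is attained with Lipschitz constant $2$, whereas in polynomial time the critical constant is $\sqrt{n/k}$.
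\end{abstract}

\noindent\textbf{Keywords:} Clustering, Computational lower bounds, Lipschitz extension, Multiway data, Semidefinite programming

\section{Introduction}

A tensor has a checkerbox structure if the indices of each mode can be partitioned so that the entries are constant on every product of clusters. Estimating such a tensor from one noisy copy is the basic problem of co-clustering. \citet{chi} argued that a method for it should come with three guarantees: statistical accuracy, Lipschitz dependence on the data, and polynomial running time. Their CoCo estimator minimizes a convex criterion, so it is 1-Lipschitz when its weights are fixed. In their experiments, however, it was markedly more accurate with weights computed from the data, and the Lipschitz guarantee does not cover that version. This raises a question about the problem itself. How accurate can an estimator be if it must be both stable and efficient?

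Later work has studied accuracy alone, or accuracy together with computation. Consider order $D$, side length $n$, $k$ clusters per mode and unit noise variance. Least squares has squared error of order $k^D+n\log k$ \citep{gao,wang}, but it is discontinuous and searches over all partitions. Efficient spectral and Lloyd-type methods recover separated clusters, and their computational limits have been studied \citep{han,luogao}. These methods carry no Lipschitz guarantee. Penalizing the nuclear norm of the most balanced matricization \citep{mu} is stable and efficient, with error of order $k^{\lfloor D/2\rfloor}n^{\lceil D/2\rceil}$. To our knowledge, nothing in this literature shows that stability must cost anything.

We show that its cost is described by
\begin{equation}\label{eq:phi}
\phi_L=\max_{1\le j\le D-1}\ \min\left\{\frac{k^jn^{D-j}}{L^2},\ k^{(j+1)/2}n^{D/2}\right\}.
\end{equation}
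Write $\beta=\min\{k,\sqrt n\}\,n^{D/2}$, which does not depend on $L$. Our results are as follows.
\begin{itemize}
\item[(i)] For every $L\ge15\sqrt D$, a semidefinite program of polynomial size defines a globally $L$-Lipschitz estimator with risk $O(k^D+\beta\log n+\phi_L)$ (Theorem~\ref{thm:upper}). It needs no separation, balance or boundedness condition, and it does not use the noise level.
\item[(ii)] A checkerbox signal of squared norm $\phi_L/\mathrm{polylog}(n)$ can be masked by a perturbation $L$ times smaller than itself (Theorem~\ref{thm:mask}). This gives an unconditional lower bound for low-degree polynomial estimators. Under a low-degree hardness assumption, it gives the same bound for all $L$-Lipschitz polynomial-time estimators. The case $L=1$ covers least squares with any fixed tractable convex penalty.
\item[(iii)] Without a limit on computation, a 2-Lipschitz estimator has risk $O(k^D+n\log k)$ (Proposition~\ref{prop:free}). The term $\phi_L$ therefore arises only when stability and efficiency are required together. With many clusters, we identify the exact exponent of the Lipschitz constant needed for efficient minimax estimation (Corollary~\ref{cor:three}).
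\end{itemize}

The closest earlier result is due to \citet{dorsi}. For sparse principal component analysis, they used a whitening perturbation and low-degree polynomials to separate algorithms that resist entrywise perturbations from those that do not. Our masking construction follows that idea and the quiet planting of \citet{bkw}. The new feature is a hierarchy of Gram matrices, one for each set of modes, whose levels produce the steps of \eqref{eq:phi}. Computational obstacles to robust classification appear in \citet{bubeck}, and gaps between efficient estimation and norm certification for tensors appear in \citet{tang}. \citet{yu} prove lower bounds for stable algorithms as evidence of hardness. In our setting stability alone is harmless. Our estimator is an efficient counterpart of Kirszbraun's extension theorem, related to the convex-analytic formulas of \citet{bauschke} and \citet{azagra}. Relaxations have also been used to extend real-valued Lipschitz scores in private estimation \citep{chen}. Here the extension is tensor-valued and loses no factor of the dimension.

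Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:form} defines the estimator. Section~\ref{sec:prop} states its properties and Section~\ref{sec:alg} treats its computation. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:disc} discusses what remains open. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Throughout, $D\ge2$ is fixed, $2\le k<n$, and $C$ denotes constants that depend only on $D$. Tensors belong to $(\Real^n)^{\otimes D}$ and are written in script letters. The Frobenius, operator and nuclear norms are $\|\cdot\|$, $\|\cdot\|_\op$ and $\|\cdot\|_*$. We put $[D]=\{1,\dots,D\}$ and
\[
a_j=k^jn^{D-j},\qquad b_j=k^{j/2}n^{D/2},
\]
so that $\phi_L=\max_{1\le j<D}\min\{a_j/L^2,b_{j+1}\}$.

Let $\Theta_k$ be the set of tensors with at most $k$ distinct subarrays along each mode. We observe
\[
\X=\U^*+\sigma\Z,\qquad \U^*\in\Theta_k,
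\]
where $\Z$ has independent standard Gaussian entries. An estimator $T$ is \emph{$L$-Lipschitz} if $\|T(\X)-T(\X')\|\le L\|\X-\X'\|$ for all tensors $\X,\X'$. Its risk at unit noise level is
\[
\Risk(T)=\sup_{\U^*\in\Theta_k}\E\|T(\U^*+\Z)-\U^*\|^2.
\]
Since $\Theta_k$ contains a subspace of dimension $k^D$, every estimator has $\Risk(T)\ge k^D$.

\subsection{Basic Tensor Operations}

A matrix $P_d$ acts on mode $d$ of a tensor, and $P_S=\prod_{d\in S}P_d$ for $S\subseteq[D]$. We also regard $P_S$ as a Kronecker product of order $n^{|S|}$. A \emph{clustering projection} is the $n\times n$ matrix that averages within the parts of a partition into exactly $k$ nonempty parts. By refining partitions, every $\U^*\in\Theta_k$ satisfies $\U^*=P^*_{[D]}\U^*$ for some clustering projections $P_1^*,\dots,P_D^*$.

We use two realignments. If $W$ acts on $\Real^p\otimes\Real^p$, then $\re(W)$ is the matrix with entry $W_{(u,v),(u',v')}$ in row $(u,u')$ and column $(v,v')$. Thus $\re(W_1\otimes W_2)$ has rank one and nuclear norm $\|W_1\|\|W_2\|$. If $W$ acts on $\Real^p\otimes\Real^p\otimes\Real^n$, then $\re'(W)$ has entry $W_{(u,v,w),(u',v',w')}$ in row $((u,u'),(v,v'))$ and column $(w,w')$. Realignment is a standard device for certifying bounds on random tensors \citep{hss,barak}.

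\section{A Stable Formulation of Co-clustering}\label{sec:form}

Averaging the data over one estimated partition is unstable, because the partition jumps. We instead optimize over relaxed distributions of pairs consisting of a nearby data tensor and a co-clustering of it. The estimator is the mean of the corresponding fits.

\paragraph{Relaxed projections.}
Let $\mathsf Q_i$ consist of the symmetric matrices $Q$ of order $n^i$ that satisfy $0\preceq Q\preceq I$, $\tr Q=k^i$, and the following condition, in which $p=n^{\lfloor i/2\rfloor}$.
\begin{itemize}
\item If $i=1$, every row of $Q$ has $\ell_1$-norm at most one.
\item If $i$ is even, $\|\re(Q)\|_*\le k^{i/2}$.
\item If $i\ge3$ is odd, there are symmetric $\Omega$ on $\Real^{p^2}\otimes\Real^{p^2}$ and $N$ on $\Real^{n^2}$ with
\begin{equation}\label{eq:odd}
\begin{pmatrix}\Omega&\re'(Q)\\ \re'(Q)\Tra&N\end{pmatrix}\succeq0,\qquad
\tr\Omega\le1,\qquad\|\re(\Omega)\|_*\le1,\qquad\tr N\le k^i.
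\end{equation}
\end{itemize}
The set $\mathsf Q_1$ is a variant of the $k$-means relaxation of \citet{peng}. Each $\mathsf Q_i$ is compact and convex, and it contains every Kronecker product of $i$ clustering projections. For odd $i\ge 3$, such a product has $\re'(Q)=(w_1\otimes w_2)w_3\Tra$ with $\|w_1\|=\|w_2\|=1$ and $\|w_3\|^2=k^i$. We may then take $\Omega=w_1w_1\Tra\otimes w_2w_2\Tra$ and $N=w_3w_3\Tra$. We write $\mathsf Q_S$ for $\mathsf Q_{|S|}$ acting on the modes in $S$.

\paragraph{Relaxed distributions.}
Consider $D+1$ blocks of variables: a tensor $\Y$ and symmetric $n\times n$ matrices $P_1,\dots,P_D$ of trace $k$. Put $\V=P_{[D]}\Y$. As in the moment method of \citet{lasserre}, let $\mathsf M$ be the set of linear functionals $\pE$, defined on polynomials of degree at most two in each block, such that
\begin{itemize}
\item[(M1)] $\pE1=1$, and $\pE f^2\ge0$ whenever $f$ has degree at most one in each block;
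\item[(M2)] $\pE[g\,(P_d^2-P_d)]=0$ whenever $g$ does not involve $P_d$;
\item[(M3)] $\pE P_S\in\mathsf Q_S$ for every nonempty $S\subseteq[D]$.
\end{itemize}
Evaluation at any tensor and any clustering projections belongs to $\mathsf M$.

\paragraph{The penalty.}
Fix $L\ge15\sqrt D$ and put $\eta=200D/L^2\le1$. Let $j$ be the smallest index in $\{1,\dots,D-1\}$ with $a_j/L^2\le b_{j+1}$. It exists because $a_{D-1}\le b_D$. By \eqref{eq:phi} and minimality,
\begin{equation}\label{eq:j}
a_j/L^2\le\phi_L,\qquad\text{and}\qquad b_j\le\phi_L\ \text{ if }j\ge2.
\end{equation}
For each mode $d$, fix a set $S_d$ of $j$ modes other than $d$. Split the modes into $H=\{1,\dots,\lfloor D/2\rfloor\}$ and $H^c$. With $\W_S=P_{S^c}\Y-\V$, define
\begin{align*}
R_d^+(\pE)&=\max_{Q\in\mathsf Q_{S_d}}\pE\,\ip{(I-P_d)\Y}{Q(I-P_d)\Y},\\
R_d^-(\pE)&=\min_{Q\in\mathsf Q_{\{d\}}}\pE\Big[\ip{P_{S_d}\Y}{(I-Q)P_{S_d}\Y}-\tfrac14\ip{\V}{(I-Q)\V}\Big],\\
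R_S^\circ(\pE)&=\max_{Q\in\mathsf Q_S}\pE\,\ip{\W_S}{Q\W_S},\\
R&=20\sum_{d=1}^D\big[(1+\eta)R_d^+-R_d^-\big]+5\big(R_H^\circ+R_{H^c}^\circ\big).
\end{align*}
The function $R$ is convex in $\pE$. The terms $R_d^+$ and $R_d^-$ bound the energy of partly averaged residuals from above and from below. At the true clustering both are dominated by the same noise energy, at most $\sigma^2a_j$. This energy cancels in $R$ except for a fraction $\eta$, which is the source of the term $a_j/L^2$.

\paragraph{The estimator.}
Minimize over $\pE\in\mathsf M$ the convex function
\begin{equation}\label{eq:obj}
F_\X(\pE)=L^2\,\pE\|\Y-\X\|^2+L^2\|\pE\Y-\X\|^2-\big(\pE\|\V\|^2-\|\pE\V\|^2\big)+R(\pE),
\end{equation}
and set $\Uh(\X)=\pE\V$ at a minimizer.

\begin{remark}
The third term of \eqref{eq:obj} rewards variance of the fit. When several co-clusterings explain nearby data equally well, the minimizer spreads its mass over all of them. This term also makes the objective strongly convex in $\pE\V$.
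\end{remark}

\section{Properties}\label{sec:prop}

We first give two deterministic properties of $\Uh$ and then bound its risk. The proofs are in Appendices~\ref{app:stab} and~\ref{app:risk}.

\subsection{Stability Properties}

\begin{proposition}\label{prop:lip}
The minimum of \eqref{eq:obj} is attained, all minimizers give the same $\Uh(\X)$, and $\Uh$ is $L$-Lipschitz.
\end{proposition}

The estimator is also close to the block average over any partition with a small penalty.

\begin{proposition}\label{prop:det}
Let $\X$ be any tensor, let $P_1^*,\dots,P_D^*$ be any clustering projections, and let $\E^*\in\mathsf M$ be evaluation at $(\X,P_1^*,\dots,P_D^*)$. Then
\[
\|\Uh(\X)-P^*_{[D]}\X\|^2\le R(\E^*).
\]
\end{proposition}

\subsection{Statistical Properties}

\begin{theorem}\label{thm:upper}
For all $L\ge15\sqrt D$, $\sigma>0$ and $\U^*\in\Theta_k$,
\[
\E\|\Uh(\X)-\U^*\|^2\le C\sigma^2\big(k^D+\beta\log n+\phi_L\big).
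\]
\end{theorem}

For matrices, $\phi_L=nk/L^2$. For $D=3$,
\[
\phi_L=\max\big\{k^2n/L^2,\ \min\{kn^2/L^2,\ kn^{3/2}\}\big\}.
\]
Take $k=n^{0.7}$ as an example. The bound is $n^{2.4}$ for constant $L$ and falls to $n^{2.2}$ at $L=n^{0.1}$. It then stays flat until $L=n^{0.25}$, and reaches the minimax rate $n^{2.1}$ at $L=n^{0.3}$.

No such trade-off exists if computation is free.

\begin{proposition}\label{prop:free}
There is a 2-Lipschitz estimator $T$ with $\Risk(T)\le C(k^D+n\log k)$.
\end{proposition}

\begin{remark}
We do not compare with the error bound in Section 4.2 of \citet{chi}, because it does not hold as stated. With their uniform weights, the triangle inequality shows that the fusion penalty of $\U$ is at least $\frac12\|\U-\bar\U\|$, where $\bar\U$ is the grand mean tensor. The CoCo estimator therefore equals $\bar\X$ whenever its tuning parameter satisfies $\gamma\ge2\|\X-\bar\X\|$. Their theorem takes $\gamma\ge2n^{D/2}\log n$, so for bounded signals this happens with probability tending to one. The last step of their proof omits the cluster sizes when it bounds distances between subarrays. Their stability results are unaffected.
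\end{remark}

\section{Estimation Algorithm}\label{sec:alg}

A functional in $\mathsf M$ is determined by its moment matrix, which is indexed by the monomials of degree at most one in each block. Condition (M1) makes this matrix positive semidefinite and (M2) is linear. The sets $\mathsf Q_i$, and by duality their support functions, have semidefinite representations. Hence \eqref{eq:obj} is a semidefinite program of size $n^{O(D)}$.

The program meets the usual conditions for polynomial-time solution. By \eqref{eq:coercive} and \eqref{eq:trace} below, we may restrict it to a ball of radius polynomial in $n$ and $\|\X\|$. A relative interior point is given by the moments of a standard Gaussian $\Y$ and independent, uniformly distributed rank-$k$ orthogonal projections $P_d$. Its moment matrix is positive definite modulo the trace relations. Its means $\E P_S=(k/n)^{|S|}I$ satisfy the inequalities defining $\mathsf Q_S$ strictly. Since $k\le n-1$, all margins are at least inverse polynomial in $n$. The ellipsoid method thus finds an $\varepsilon$-minimizer in time polynomial in the input size and $\log(1/\varepsilon)$. By \eqref{eq:growth} below, its output is within $\sqrt\varepsilon$ of $\Uh(\X)$.

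In general, we call an estimator \emph{polynomial-time} if it can be evaluated to any inverse polynomial accuracy in polynomial time.

\section{Limits of Stable Co-clustering}\label{sec:lower}

Take $\sigma=1$. A random checkerbox signal of squared norm $\rho$ leaves a trace in the Gram matrix of each matricization. On a set of $j$ modes, this trace can be erased by slightly shrinking the noise in a subspace of dimension about $a_j$. The relative shrinkage is $\rho/a_j$, so the perturbation has squared norm about $\rho^2/a_j$. This is below $\rho/L^2$ when $\rho\le a_j/L^2$. The traces on larger sets of modes are too faint to be seen when $\rho\ll b_{j+1}$. The next theorem makes this precise.

\begin{theorem}\label{thm:mask}
Let $k\ge3$ and $L\ge1$, and let $\ell$ be an integer with $1\le\ell\le n/8$. Put $\rho=c\,\phi_L/\ell^{D+1}$ with $c=16^{-D}/100$. There are a random $\U\in\Theta_k$, a standard Gaussian $\Z$ independent of $\U$, and a random tensor $\Delta$ with the following properties.
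\begin{itemize}
\item[(a)] We have $\E\|\U\|^2=\rho$ and $\E\|\Delta\|^2\le\rho/(100L^2)$. With probability at least $1-C/k$, both $\|\U\|^2\ge\rho/2$ and $\|\Delta\|^2\le\rho/(50L^2)$.
\item[(b)] The masked tensor $\Xm=\U+\Z+\Delta$ satisfies, for every polynomial $f$ of degree at most $\ell$,
\[
|\E f(\Xm)-\E f(\Z)|\le\ell^{-1}\sqrt{\Var f(\Z)},\qquad \E f(\Xm)^2\le2\,\E f(\Z)^2.
\]
\end{itemize}
\end{theorem}

It follows, with no hardness assumption, that an accurate low-degree estimator must amplify this perturbation.

\begin{corollary}\label{cor:poly}
In the setting of Theorem~\ref{thm:mask}, suppose the entries of $T$ are polynomials of degree at most $\ell$ and $\Risk(T)\le\rho/25$. Then, with $\X=\U+\Z$,
\[
\E\|T(\X+\Delta)-T(\X)\|^2\ge25L^2\,\E\|\Delta\|^2.
\]
\end{corollary}

To cover all algorithms we use the low-degree hypothesis \citep{hopkins,kwb}. Its general formulations have counterexamples built from error-correcting codes \citep{buhai,mao}, so we assume it only for the Gaussian mixture constructed in Appendix~\ref{app:mask}.

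\begin{assumption}[Hardness]\label{as:hard}
Let $k=k_n\to\infty$, $L=L_n\ge1$ and $\ell=\lceil\log^2n\rceil$. No randomized polynomial-time test distinguishes $\Xm$ from $\Z$ with both error probabilities tending to zero.
\end{assumption}

\begin{corollary}\label{cor:lower}
Under Assumption~\ref{as:hard}, no $L$-Lipschitz polynomial-time estimator has risk
\[
o\big(k^D+\phi_L/\log^{2D+2}n\big).
\]
Consequently, Theorem~\ref{thm:upper} is optimal up to logarithmic factors if $L^2\le a_1/\beta$ or $k\ge n^{(D+1)/(2D)}$.
\end{corollary}

When $L^2>a_1/\beta$ we have $\phi_L<\beta$. The two bounds thus match over the whole range in which the rate in Theorem~\ref{thm:upper} depends on $L$. For $D\ge4$ we also have $\phi_1\ge\max\{nk^{D-1},\sqrt k\,\beta\}$. A bounded Lipschitz constant then costs a power of $n$ for every $k=n^\kappa$ with $0<\kappa<1$. The consequence is sharpest where the minimax rate can be attained efficiently.

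\begin{corollary}\label{cor:three}
Let $k=\lceil n^\kappa\rceil$ with $(D+1)/(2D)<\kappa<1$, and put
\[
j_*=\max\{1,\lfloor2D-D/\kappa\rfloor\},\qquad L_*=(n/k)^{(D-j_*)/2}.
\]
The minimax risk is of order $k^D$. This order is attained by a 2-Lipschitz estimator, and also by an $L_*$-Lipschitz polynomial-time estimator. Under Assumption~\ref{as:hard}, it is not attained by any polynomial-time estimator with Lipschitz constant at most $n^{-\varepsilon}L_*$, for any fixed $\varepsilon>0$.
\end{corollary}

\section{Discussion}\label{sec:disc}

Our results locate the limit of the program begun by \citet{chi}. Under Assumption~\ref{as:hard}, no fixed tractable convex penalty can improve on $\phi_1\ge nk^{D-1}$ by more than logarithmic factors. A method that does better, for example through data-driven weights or folded-concave penalties, must give up Lipschitz stability. Formula \eqref{eq:phi} says how much.

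The results have four limitations. First, the lower bound for general algorithms is conditional, and a reduction from a standard problem such as hypergraphic planted clique would strengthen it. Second, we have not proved that the term $\beta$ is necessary when it dominates. That question concerns estimation without a stability constraint; see \citet{luogao} for matrices. Third, the upper bound assumes $L\ge15\sqrt D$, a known upper bound $k$, and homoskedastic Gaussian noise. Finally, the semidefinite program is too large for practical use. A fast method with the same guarantees would be valuable.

\appendix
\section*{Summary of Appendix}

Appendix~\ref{app:stab} proves the deterministic properties of the estimator. Appendix~\ref{app:risk} proves the two risk bounds. Appendix~\ref{app:mask} constructs the masked tensor and proves the results of Section~\ref{sec:lower}.

\section{Proofs of Stability Properties}\label{app:stab}

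\subsection{An Identifiability Inequality}

Fix $\pE\in\mathsf M$. For a tensor $\W$ whose entries are polynomials of degree at most one in each block, put $\pn{\W}^2=\pE\|\W\|^2$. By (M1) this is a Hilbert seminorm, and fixed orthogonal projections contract it. If $\W$ does not involve the blocks $P_d$, $d\in S$, then (M2) gives
\[
\pn{P_S\W}^2=\pE\ip{\W}{P_S\W},\qquad \pn{(I-P_S)\W}^2=\pn{\W}^2-\pn{P_S\W}^2.
\]
So $P_S$ and $I-P_S$ contract such $\W$. Telescoping the last difference over the modes in $S$ gives
\begin{equation}\label{eq:tele}
\pn{(I-P_S)\W}^2\le\sum_{d\in S}\pn{(I-P_d)\W}^2.
\end{equation}
The same inequality holds for fixed projections $P_d^*$ and every $\W$.

\begin{lemma}\label{lem:id}
Let $\X$, $P_d^*$ and $\E^*$ be as in Proposition~\ref{prop:det}, and put $\V^*=P^*_{[D]}\X$. Every $\pE\in\mathsf M$ satisfies
\[
\pn{\V-\V^*}^2\le\tfrac12L^2\pn{\Y-\X}^2+R(\pE)+R(\E^*).
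\]
\end{lemma}

\begin{proof}
Write $t=\pn{\Y-\X}^2$, and recall that $d\notin S_d$. Take $Q=P_d^*$ in $R_d^-(\pE)$ and $Q=\pE P_{S_d}$ in $R_d^+(\E^*)$; the latter is allowed by (M3). This gives
\begin{align*}
R_d^-(\pE)+\tfrac14\pn{(I-P_d^*)\V}^2&\le\pn{(I-P_d^*)P_{S_d}\Y}^2\\
&\le(1+\eta)\pn{P_{S_d}(I-P_d^*)\X}^2+(1+\eta^{-1})t\\
&\le(1+\eta)R_d^+(\E^*)+(1+\eta^{-1})t.
\end{align*}
Similarly, take $Q=\pE P_d$ in $R_d^-(\E^*)$ and $Q=P^*_{S_d}$ in $R_d^+(\pE)$:
\[
R_d^-(\E^*)+\tfrac14\pn{(I-P_d)\V^*}^2\le\pn{(I-P_d)P^*_{S_d}\X}^2\le(1+\eta)R_d^+(\pE)+(1+\eta^{-1})t.
\]
With $R_d=(1+\eta)R_d^+-R_d^-$, the sum of these inequalities is
\begin{equation}\label{eq:modes}
\pn{(I-P_d^*)\V}^2+\pn{(I-P_d)\V^*}^2\le4R_d(\pE)+4R_d(\E^*)+8(1+\eta^{-1})t.
\end{equation}

We compare the two fits through a hybrid that takes half of its projections from each. Let $\W^*_{H^c}=P_H^*\X-\V^*$. Substituting $P_{H^c}\Y=\V+\W_H$ and $P_H^*\X=\V^*+\W^*_{H^c}$ verifies the identity
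\[
\V-\V^*=(I-P_H^*)\V-(I-P_{H^c})\V^*-P_H^*\W_H+P_{H^c}\W^*_{H^c}+P_H^*P_{H^c}(\Y-\X).
\]
The first two terms are controlled by \eqref{eq:tele} and \eqref{eq:modes}. The squared seminorms of the last three are at most $R_H^\circ(\pE)$, $R^\circ_{H^c}(\E^*)$ and $t$. Since $R_S^\circ\ge0$, the Cauchy--Schwarz inequality for five terms yields
\[
\pn{\V-\V^*}^2\le R(\pE)+R(\E^*)+\big[40D(1+\eta^{-1})+5\big]t.
\]
The bracket is at most $85D/\eta\le L^2/2$.
\end{proof}

\subsection{Proofs of Propositions \ref{prop:lip} and \ref{prop:det}}

We have $\pE\|\V\|^2-\|\pE\V\|^2=\pn{\V-\V^*}^2-\|\pE\V-\V^*\|^2$. Lemma~\ref{lem:id} therefore gives
\begin{equation}\label{eq:coercive}
F_\X(\pE)\ge\tfrac12L^2\pn{\Y-\X}^2+\|\pE\V-\V^*\|^2-R(\E^*),\qquad F_\X(\E^*)=R(\E^*).
\end{equation}
By (M2), the trace of the moment matrix is
\begin{equation}\label{eq:trace}
\pE\Big[(1+\|\Y\|^2)\prod_d(1+\|P_d\|^2)\Big]=(1+k)^D\big(1+\pn{\Y}^2\big).
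\end{equation}
So $F_\X$ has compact sublevel sets in $\mathsf M$, and a minimizer $\pE$ exists.

Expanding the squares shows that
\[
F_\X(\pE)=G(\pE)+L^2\|\pE\Y\|^2+\|\pE\V\|^2-4L^2\ip{\pE\Y}{\X}+2L^2\|\X\|^2,
\]
where $G$ is convex and does not depend on $\X$. Hence the minimizer satisfies, for every $\pE'\in\mathsf M$,
\begin{equation}\label{eq:growth}
F_\X(\pE')-F_\X(\pE)\ge L^2\|\pE'\Y-\pE\Y\|^2+\|\pE'\V-\pE\V\|^2.
\end{equation}
In particular $\pE\V$ is unique. Now let $\pE'$ minimize $F_{\X'}$ and put $\W=\pE\Y-\pE'\Y$. Adding \eqref{eq:growth} to its counterpart for $\X'$ and dividing by two gives
\[
\|\pE\V-\pE'\V\|^2\le2L^2\ip{\W}{\X-\X'}-L^2\|\W\|^2\le L^2\|\X-\X'\|^2.
\]
This proves Proposition~\ref{prop:lip}. Taking $\pE'=\E^*$ in \eqref{eq:growth} and using \eqref{eq:coercive} gives $R(\E^*)\ge2\|\pE\V-\V^*\|^2-R(\E^*)$, which is Proposition~\ref{prop:det}. \qed

\section{Proofs of the Risk Bounds}\label{app:risk}

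\subsection{Auxiliary Lemmas}

Part (a) of the first lemma is standard Gaussian decoupling. Part (b) uses a moment comparison in the manner of \citet{haagerup}.

\begin{lemma}\label{lem:gauss}
(a) Let $B$ be a bilinear map into a seminormed space, and let $G,G'$ be independent standard Gaussian arrays. Then $\E\|B(G,G)-\E B(G,G)\|\le2\,\E\|B(G,G')\|$.

(b) Let the $G^{(t)}_\nu$ be independent standard Gaussian $p\times p$ matrices, let $q\le4$, and let $\lambda$ be a real array of order $q$. Then $M=\sum\lambda_{\nu_1\cdots\nu_q}G^{(1)}_{\nu_1}\otimes\cdots\otimes G^{(q)}_{\nu_q}$ satisfies $\E\|M\|_\op\le Cp^{q/2}\|\lambda\|$.
\end{lemma}

\begin{proof}
(a) By Jensen's inequality, the left side is at most $\E\|B(G,G)-B(G',G')\|$. This difference equals $B(G_+,G_-)+B(G_-,G_+)$ for the independent standard Gaussian arrays $G_\pm=(G\pm G')/\sqrt2$.

(b) By Wick's formula,
\[
\E\tr(MM\Tra)^p=\sum_{\pi_1,\dots,\pi_q}w(\pi_1)\cdots w(\pi_q)\,\lambda(\pi_1,\dots,\pi_q).
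\]
Each $\pi_t$ is a pairing of the $2p$ factors. The weights $w(\pi)$ are nonnegative and sum to $\E\tr(GG\Tra)^p$ for a single Gaussian matrix $G$. The number $\lambda(\pi_1,\dots,\pi_q)$ is the contraction of $2p$ copies of $\lambda$ in which the $t$th indices are identified according to $\pi_t$. Every index joins two different copies. Contracting two arrays over all their shared indices gives an array whose norm is at most the product of their norms. Hence $|\lambda(\pi_1,\dots,\pi_q)|\le\|\lambda\|^{2p}$, and
$\E\|M\|_\op^{2p}\le\|\lambda\|^{2p}(p\,\E\|G\|_\op^{2p})^q$. Finally, $(\E\|G\|_\op^{2p})^{1/(2p)}\le C\sqrt p$.
\end{proof}

For a standard Gaussian $n^i\times m$ matrix $G$, define
\[
\omega_i(m)=\E\max_{Q\in\mathsf Q_i}|\ip{Q}{GG\Tra-mI}|.
\]

\begin{lemma}\label{lem:omega}
If $m\le n^{D-1}$, then $\omega_1(m)\le C\beta\log n$. If $i\ge2$, then $\omega_i(m)\le C\sqrt{(kn)^im}$ for all $m\ge1$.
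\end{lemma}

\begin{proof}
Let $W=GG\Tra-mI$. For $i=1$ we have $|\ip QW|\le\min\{k\|W\|_\op,\ n\max_{u,v}|W_{uv}|\}$. The claim follows from the standard bounds $\E\|W\|_\op\le C(\sqrt{nm}+n)$ and $\E\max|W_{uv}|\le C(\sqrt{m\log n}+\log n)$.

For even $i$, reshape column $e$ of $G$ into a $p\times p$ matrix $G_e$. Then $\re(GG\Tra)=\sum_eG_e\otimes G_e$, and Lemma~\ref{lem:gauss} gives $\E\|\re(W)\|_\op\le Cp\sqrt m$. Multiplying by $\|\re(Q)\|_*\le k^{i/2}$ proves the claim.

For odd $i\ge3$, Lemma~\ref{lem:gauss}(a) lets us replace $W$ by $G(G')\Tra$ at the cost of a factor two. Put $V=\re'(G(G')\Tra)$. By \eqref{eq:odd} and Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\ip{\re'(Q)}{V}^2\le k^i\ip{\Omega}{VV\Tra}.
\end{equation}
For $w\le n$ and $e\le m$, let $G_{we}$ be the $p\times p$ matrix with entries $G_{(u,v,w),e}$, and let $g_{we}$ be its vectorization. Put $Y_{ef}=\sum_wg_{we}g_{wf}\Tra$ and $\bar Y_{ef}=Y_{ef}-n1\{e=f\}I$. Use primes for the same objects built from $G'$. After reordering tensor factors,
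\[
VV\Tra=\sum_{e,f}Y_{ef}\otimes Y'_{ef}
=\sum_{e,f}\bar Y_{ef}\otimes\bar Y'_{ef}+nI\otimes\sum_eY'_{ee}+n\sum_eY_{ee}\otimes I-n^2mI.
\]
The last term is negative semidefinite. The matrix $\sum_eY_{ee}$ is the Gram matrix of a $p^2\times nm$ Gaussian matrix. Since $\Omega\succeq0$ and $\tr\Omega\le1$, the two middle terms contribute at most $Cn(p^2+nm)$ to $\E\max_\Omega\ip{\Omega}{VV\Tra}$.

For the first term we use $\|\re(\Omega)\|_*\le1$. Its realignment in the original ordering is, up to permutations of rows and columns,
\[
\sum_{e,f}K_{ef}\otimes K'_{ef},\qquad K_{ef}=\sum_w\big(G_{we}\otimes G_{wf}-\E[G_{we}\otimes G_{wf}]\big).
\]
Decouple first in $G$ and then in $G'$. The expected operator norm is at most
\[
4\,\E\Big\|\sum_{w,w',e,f}G^{(1)}_{we}\otimes G^{(2)}_{wf}\otimes G^{(3)}_{w'e}\otimes G^{(4)}_{w'f}\Big\|_\op\le Cp^2nm
\]
by Lemma~\ref{lem:gauss}(b), because the coefficient array has $n^2m^2$ ones and is otherwise zero. As $n\le p^2$ and $p^2n=n^i$, we obtain $\E\max_\Omega\ip{\Omega}{VV\Tra}\le Cn^im$. Now apply \eqref{eq:cs} and Jensen's inequality.
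\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

Choose clustering projections with $P^*_{[D]}\U^*=\U^*$. By Proposition~\ref{prop:det},
\[
\E\|\Uh-\U^*\|^2\le2\,\E R(\E^*)+2\sigma^2k^D.
\]
The quantity $R(\E^*)$ is homogeneous of degree two in $\X$, so we may take $\sigma=1$. Put $\Z_0=P^*_{[D]}\Z$, so that $\V^*=\U^*+\Z_0$ and $\E\|\Z_0\|^2=k^D$. Let
\[
m_1=(n-k)n^{D-j-1},\qquad m_2=k^jn^{D-j-1},\qquad \mu=k^jm_1=(n-k)m_2\le a_j.
\]

\emph{Bound on $R_d^+$.} We have $(I-P_d^*)\X=(I-P_d^*)\Z$. The Gram matrix of this tensor on the modes $S_d$ is Wishart with $m_1$ degrees of freedom. Hence
\[
\E R_d^+(\E^*)\le\mu+\omega_j(m_1).
\]

\emph{Bound on $R_d^-$.} We have $P^*_{S_d}\X=\U^*+\Z_1$ with $\Z_1=P^*_{S_d}\Z$. The mode-$d$ Gram matrix of $\Z_1$ is Wishart with $m_2$ degrees of freedom. Since $0\preceq I-Q\preceq I$, the expression minimized in $R_d^-(\E^*)$ is at least
\begin{equation}\label{eq:cross}
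\Big[\tfrac12\ip{\U^*}{(I-Q)\U^*}+2\ip{\U^*}{(I-Q)\Z_1}\Big]+\Big[\|\Z_1\|^2-\ip{\Z_1}{Q\Z_1}\Big]-\tfrac12\|\Z_0\|^2.
\end{equation}
The minimum of the second bracket has expectation at least $\mu-\omega_1(m_2)$.

For the first bracket, the row condition makes $I-Q$ diagonally dominant. So $I-Q=\sum_v\lambda_vvv\Tra$ with $\lambda_v\ge0$, where $v$ ranges over the $n^2$ vectors $e_u$ and $e_u\pm e_{u'}$, $u<u'$. Taking traces gives $\sum_v\lambda_v\le n$. Let $U$ and $Z_1$ be the mode-$d$ matricizations of $\U^*$ and $\Z_1$. Write $\ip{v\Tra U}{v\Tra Z_1}=\|v\Tra U\|g_v$, where $g_v$ is centered Gaussian with variance at most two and does not depend on $Q$. The first bracket equals
\[
\sum_v\lambda_v\big(\tfrac12\|v\Tra U\|^2+2\|v\Tra U\|g_v\big)\ge-2n\max_vg_v^2.
\]
Taking expectations in \eqref{eq:cross} gives
\[
\E R_d^-(\E^*)\ge\mu-\omega_1(m_2)-Cn\log n-k^D.
\]
The two copies of $\mu$ cancel up to $\eta\mu$. By Lemma~\ref{lem:omega}, $\omega_1(m_2)\le C\beta\log n$, while $\omega_j(m_1)$ is at most $C\beta\log n$ if $j=1$ and at most $Cb_j$ if $j\ge2$. With \eqref{eq:j} and $n\le\beta$, we obtain
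\[
\E\big[(1+\eta)R_d^+(\E^*)-R_d^-(\E^*)\big]\le C(k^D+\beta\log n+\phi_L).
\]

\emph{Bound on $R_S^\circ$.} Let $S\in\{H,H^c\}$ and $i=|S|\le(D+1)/2$. At the true clustering, $\W_S=P^*_{S^c}\Z-\Z_0$. Hence
\[
\E R_S^\circ(\E^*)\le4k^D+2\omega_i(k^{D-i}).
\]
For $i=1$ the last term is at most $C\beta\log n$. For $i\ge2$ it is at most $Ck^{D/2}n^{(D+1)/4}$. If $k\ge\sqrt n$, this equals $C\sqrt{k^D\beta}\le C(k^D+\beta)$. If $k<\sqrt n$, it is at most $Ckn^{(D-2)/4}n^{(D+1)/4}\le C\beta$. Summing the bounds proves the theorem. \qed

\subsection{Proof of Proposition \ref{prop:free}}

The set $\Theta_k$ is a union of at most $k^{Dn}$ subspaces of dimension $k^D$. Put $w=\sqrt{2k^D}+\sqrt{4Dn\log k+2n}$. Let $\mathsf Z$ be the set of tensors whose projection on the sum of any two of these subspaces has norm at most $w$. Gaussian concentration and a union bound give $\mathbb P(\Z\notin\mathsf Z)\le e^{-n}$.

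Let $\mathsf N$ be a maximal $4w$-separated subset of $\Theta_k$. For distinct $\U,\U'\in\mathsf N$ and any $\W,\W'\in\mathsf Z$,
\[
\|\U+\W-\U'-\W'\|\ge\|\U-\U'\|-2w\ge\tfrac12\|\U-\U'\|.
\]
So $\U+\W\mapsto\U$ is well defined and 2-Lipschitz on $\mathsf N+\mathsf Z$. By Kirszbraun's theorem, a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. Call the extension $T$. Every $\U^*\in\Theta_k$ is within $4w$ of $\mathsf N$. Hence $\|T(\U^*+\Z)-\U^*\|$ is at most $12w$ if $\Z\in\mathsf Z$, and at most $12w+2\|\Z\|$ always. This gives $\Risk(T)\le Cw^2$. \qed

\section{Proofs of the Lower Bounds}\label{app:mask}

\subsection{The Masked Tensor}

Put $h=\lfloor(k-1)/2\rfloor\ge k/4$, $s=\lfloor n/h\rfloor\ge2$ and $n_0=hs\ge n/2$. The tensors $\U$ and $\Delta$ vanish unless all indices are at most $n_0$. The operators below act on that subtensor.

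Independently for each mode, draw a uniform partition of $[n_0]$ into $h$ groups of size $s$, and independent uniform signs $\xi_u$. Let $A_d$ have entry $\xi_u\xi_v$ if $u\ne v$ lie in the same group, and zero otherwise. Then $(I+A_d)/s$ is an orthogonal projection of rank $h$, and
\begin{equation}\label{eq:A}
\tr A_d=0,\qquad A_d^2=(s-2)A_d+(s-1)I,\qquad\|A_d\|_\op\le s.
\end{equation}
Let $A_S=\prod_{d\in S}A_d$, with $A_\emptyset=I$. In this appendix, $j$ denotes an index attaining the maximum in \eqref{eq:phi}. Put
\[
\epsilon=\rho/n_0^D,\qquad K=\epsilon\sum_{|S|\le j}A_S,\qquad B=\epsilon\sum_{|S|>j}A_S.
\]
Since $\rho\le ca_j/L^2$ and $\rho\le cb_{j+1}/\ell^{D+1}$, we have
\begin{align}
\delta&:=2^D\epsilon s^j\le8^D\rho/a_j\le1/(100L^2),\label{eq:delta}\\
\zeta&:=(32\ell^2)^D\epsilon^2s^{j+1}n_0^{D-j-1}\le(256\ell^2)^D\rho^2/b_{j+1}^2\le1/(100\ell)^2.\label{eq:zeta}
\end{align}
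In particular $\|K\|_\op\le\delta<1$. Given the $A_d$, let $\U$ be centered Gaussian with covariance $\epsilon\prod_d(I+A_d)=K+B$. Let $\Z$ be independent of everything so far, and set
\[
\Delta=\big((I-K)^{1/2}-I\big)\Z.
\]
A subarray of $\U$ along any mode is determined by its group and sign, or is zero. So $\U\in\Theta_{2h+1}\subseteq\Theta_k$. Given the $A_d$, the tensor $\Xm$ is $N(0,I+B)$ on the subtensor and is independent standard noise elsewhere.

\subsection{An Auxiliary Lemma}

Let $A,A'$ be independent copies of $A_1$. A \emph{word} of length $2m$ is a product $W=M_1M_1'\cdots M_mM_m'$ with $M_t\in\{A,I\}$ and $M_t'\in\{A',I\}$. Give each identity letter weight $\sqrt{n_0}$ and each other letter weight $\sqrt s$. Let $\mathrm{wt}(W)$ be the product of the weights.

\begin{lemma}\label{lem:word}
If $q\ge2$ is even and $mq\le2\ell$, every word of length $2m$ satisfies
\[
\|\tr W\|_{L^q}\le(8\ell^2)^m\,\mathrm{wt}(W).
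\]
\end{lemma}

\begin{proof}
First let $W=(AA')^m$. Expand $(\tr W)^q$ as a sum over $q$ closed walks, with $2mq$ positions in all and distinct consecutive indices. A position with index $u$ contributes the sign $\xi_u\xi_u'$. A term therefore has mean zero unless every index occurs an even number of times. In that case it has $e\le mq$ distinct indices. There are at most $(mq)^{2mq}$ patterns of equalities among the positions, and each has at most $n_0^e$ labelings.

Join two indices if some $A$-step connects them. Every index is joined to another one, so this graph has at most $e/2$ components. The term vanishes unless each component lies within one group. Reveal the groups of the $e$ indices one at a time. Each index that is not first in its component lands in the required group with conditional probability at most $s/(n_0-e)\le2/h$, because $e\le2\ell\le n_0/2$. The event thus has probability at most $\min\{1,2/h\}^{e/2}$. The same holds independently for $A'$. Hence
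\[
\E(\tr W)^q\le(mq)^{2mq}\max_{e\le mq}(2n_0/h)^e\le(8\ell^2s)^{mq},
\]
which is the claim for this word.

For words with an identity letter we use induction on $m$. If $m=1$, the trace is zero, or it is $n_0$ when both letters are identities. If $m\ge2$, replace an identity letter and its two cyclic neighbors by their product. If one neighbor is an identity, the result is a word of length $2m-2$ and no larger weight. Otherwise the triple is $AIA$ or $A'IA'$, of weight $s\sqrt{n_0}$. By \eqref{eq:A} it becomes a combination of single letters of total weight $(s-2)\sqrt s+(s-1)\sqrt{n_0}\le2s\sqrt{n_0}$. Since $2\le8\ell^2$, the induction closes.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mask}}

\emph{Part (a).} The variable $\|\U\|^2$ has the law of $\rho\chi^2_{h^D}/h^D$. Its mean is $\rho$, and Chebyshev's inequality gives $\mathbb P(\|\U\|^2<\rho/2)\le8/h^D$.

Since $|1-\sqrt{1-x}|\le|x|$ for $|x|\le1$, we have $\|\Delta\|\le\|K\Z\|$. By \eqref{eq:A} the $A_S$ are mutually orthogonal and $\|A_S\|^2=n_0^D(s-1)^{|S|}$, so $\|K\|^2\le\delta\rho$. Given $K$, the variable $\|K\Z\|^2$ has mean at most $\delta\rho$ and variance at most $2\delta^3\rho$. It exceeds $2\delta\rho$ with probability at most $2\delta/\rho\le2^{D+1}/n_0$. Part (a) now follows from \eqref{eq:delta}.

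\emph{Part (b).} Let $H_\alpha$ be the orthonormal Hermite polynomials. Those that involve an entry outside the subtensor have mean zero under $\Xm$, so we restrict to the subtensor. For $x\sim N(0,I+B)$,
\[
\E\exp\big(\ip tx-\|t\|^2/2\big)=\exp\big(\ip t{Bt}/2\big).
\]
So $\E H_\alpha(x)$ vanishes for odd $|\alpha|$, and is a homogeneous polynomial of degree $|\alpha|/2$ in $B$ otherwise. For small $z$, the likelihood ratios of $N(0,I+zB)$ and $N(0,I+zB')$ with respect to $N(0,I)$ have inner product $\det(I-z^2BB')^{-1/2}$. Take $B'$ to be an independent copy of $B$ and put $\tau_m=\tr(BB')^m$. Comparing coefficients in Parseval's identity gives
\[
\Lambda_r:=\sum_{|\alpha|=2r}\big(\E H_\alpha(\Xm)\big)^2
=\E\,[z^r]\det(I-zBB')^{-1/2}=\E\,[z^r]\exp\Big(\sum_{m\ge1}\frac{\tau_mz^m}{2m}\Big),
\]
where $[z^r]$ extracts the coefficient of $z^r$.

Expanding $B$ and $B'$ writes $\tau_m$ as $\epsilon^{2m}$ times a sum of at most $4^{Dm}$ terms. Each term is a product of traces of $D$ independent words, one for each mode. Every set $S$ in the expansion has $|S|\ge j+1$, so the weights of these words multiply to at most $(s^{j+1}n_0^{D-j-1})^m$. By Lemma~\ref{lem:word}, $\|\tau_m\|_{L^q}\le\zeta^m$ whenever $q$ is even and $mq\le2\ell$.

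Let $r\le\ell$. The coefficient of $z^r$ is a combination of products $\prod_t\tau_{m_t}$ with $\sum_tm_t=r$. The coefficients of this combination are nonnegative and sum to $[z^r](1-z)^{-1/2}\le1$. Apply H\"older's inequality with exponents $r/m_t$, and round each up to an even integer, which at most doubles it. This gives
\[
\Lambda_r\le\zeta^r\qquad(1\le r\le\ell).
\]
Cauchy--Schwarz and \eqref{eq:zeta} now prove the first inequality in (b).

For the second, we use two consequences of Gaussian hypercontractivity \citep[Chapter 5]{janson}. The degree-$m$ Hermite component $g_m$ of a function $g$ satisfies $\|g_m\|_{L^2}\le(p-1)^{-m/2}\|g\|_{L^p}$ for $1<p\le2$. A polynomial $f$ of degree at most $\ell$ satisfies $\|f\|_{L^{q}}\le(q-1)^{\ell/2}\|f\|_{L^2}$ for $q\ge2$. With $g=f^2$, $p=1+1/\ell$ and $q=2p$, these give $\|g_{2r}\|_{L^2}\le e^2\ell^r\,\E f(\Z)^2$. Therefore
\[
|\E f(\Xm)^2-\E f(\Z)^2|\le\sum_{r=1}^{\ell}\sqrt{\Lambda_r}\,\|g_{2r}\|_{L^2}
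\le e^2\sum_{r\ge1}100^{-r}\,\E f(\Z)^2\le\E f(\Z)^2.
\]
This completes the proof. \qed

\subsection{Proofs of the Corollaries}

\emph{Corollary \ref{cor:poly}.} Since $\U\in\Theta_k$ is independent of $\Z$, we have $(\E\|T(\X)\|^2)^{1/2}\ge\frac45\sqrt\rho$. Since $0\in\Theta_k$, applying Theorem~\ref{thm:mask}(b) to each entry gives $\E\|T(\Xm)\|^2\le2\rho/25$. By the triangle inequality, $\E\|T(\Xm)-T(\X)\|^2\ge\rho/4\ge25L^2\,\E\|\Delta\|^2$.

\emph{Corollary \ref{cor:lower}.} Suppose such an estimator $T$ exists. As $\Risk(T)\ge k^D$, we must have $\rho\to\infty$ and $\Risk(T)=o(\rho)$. Markov's inequality and Theorem~\ref{thm:mask}(a) show that, with probability tending to one, $\|T(\Z)\|\le\sqrt\rho/5$ and
\[
\|T(\Xm)\|\ge\|\U\|-\|T(\U+\Z)-\U\|-L\|\Delta\|\ge\Big(\tfrac1{\sqrt2}-\tfrac15-\tfrac1{\sqrt{50}}\Big)\sqrt\rho>\tfrac13\sqrt\rho.
\]
Computing $T$ to accuracy one and comparing its norm with $\sqrt\rho/4$ contradicts Assumption~\ref{as:hard}. For the last statement, $L^2\le a_1/\beta$ implies $\phi_L\ge\min\{a_1/L^2,b_2\}\ge\beta$, and $k\ge n^{(D+1)/(2D)}$ implies $k^D\ge\beta$.

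\emph{Corollary \ref{cor:three}.} Here $\beta\log n+n\log k=o(k^D)$. Proposition~\ref{prop:free} therefore gives both the minimax order and the 2-Lipschitz estimator. By the definition of $j_*$, we have $b_{j+1}\le k^D$ for $1\le j<j_*$, while $b_{j_*+1}/k^D$ grows as a power of $n$. Also $a_j/L_*^2\le k^D$ for $j\ge j_*$, with equality at $j_*$. Hence $\phi_{L_*}\le k^D$, and Theorem~\ref{thm:upper} gives the efficient estimator. For the last claim we may decrease $\varepsilon$ so that $L=n^{-\varepsilon}L_*\ge1$. Then $\phi_L\ge\min\{n^{2\varepsilon}k^D,b_{j_*+1}\}$ exceeds $k^D$ by a power of $n$, and Corollary~\ref{cor:lower} applies. \qed

\end{document}
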